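\documentclass[12pt,runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newcommand{\LFP}{\mathrm{LFP}}
\newcommand{\IFP}{\mathrm{IFP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pr}[1]{\mathit{#1}}

\begin{document}

\mainmatter

\title{The Arity and Expressive Power of Second-Order Revised Horn Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Arity and Expressive Power of Second-Order Revised Horn Logic}
\institute{}
\maketitle

\begin{abstract}
Feng and Zhao proved that SO-HORN$^{r}$ and FO(LFP) are equivalent on all
finite structures. We strengthen this theorem by a bound on the arity of the
second-order variables that is independent of the nesting and alternation of
fixed points. Every FO(LFP) formula with $k\geq2$ first-order variables and
parameter-free operators is equivalent, on all finite structures, to an
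existential SO-HORN$^{r}$ formula of arity at most $2k+2$ with at most $3k+3$
variables per clause. The same holds if we add parameter-free inflationary
operators that have no free relation variables and whose own variable is not
used inside another operator. For this larger logic arity $2k-2$ is necessary,
so the bound is optimal up to an additive constant. For least fixed points
alone we prove the lower bound $k$. Both lower bounds concern existential Horn
formulas and use a $k$-ary input relation.
\end{abstract}

\section{Introduction}

Descriptive complexity classifies problems by the logical resources needed to
define them. The subject began with Fagin's characterization of NP by
existential second-order logic \cite{fagin}. On ordered structures, PTIME was
characterized by least fixed-point logic FO(LFP) in the work of Immerman
\cite{imm} and Vardi \cite{vardi82}, and by second-order Horn logic SO-HORN in
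the work of Gr\"{a}del \cite{gra}. Without an order SO-HORN is much weaker than
FO(LFP). Feng and Zhao \cite{fz} showed that the difference disappears when the
body of a clause may contain universally quantified atoms. The resulting logic
SO-HORN$^{r}$ is equivalent to FO(LFP) on all finite structures, and so are its
extension SO-HORN$^{*r}$ and the corresponding language of logic programs,
DATALOG$^{r}$; see also \cite{feng}. The basic resource of all these logics is
the arity of the relation variables, which by Grohe's theorem \cite{grohe}
gives a strict hierarchy inside FO(LFP). The translation in \cite{fz} does not
control this resource. It passes through Immerman's normal form \cite{imm,ef},
whose usual proof raises the arity as nested operators are removed, and then
through a prenex form. The arity it produces is unbounded even for formulas
with two first-order variables.

In this paper we show that nesting need not be paid for in arity. Every FO(LFP)
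formula with $k\geq2$ variables and parameter-free operators is equivalent, on
all finite structures, to an existential SO-HORN$^{r}$ formula of arity at most
$2k+2$ (Theorem~\ref{thm:main}). For example, arity $6$ suffices for the whole
modal $\mu$-calculus on finite transition systems. Up to an additive constant,
$2k+2$ is what the stage comparison method \cite{mos,imm} spends on
complementing a single $k$-ary induction. The theorem also allows
parameter-free inflationary operators that have no free relation variables and
whose own variable is not used inside another operator. With these operators
the factor $2$ is optimal: over a vocabulary with a $k$-ary relation,
existential Horn formulas need arity $2k-2$ (Theorem~\ref{thm:lower}). For
least fixed points alone our lower bound is only $k$.

We know of no earlier statement of a bound that depends on $k$ alone, but some
bound $O(k)$ can be extracted from known results. One orders the $k$-variable
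types as Abiteboul and Vianu \cite{av} and Dawar, Lindell and Weinstein
\cite{dlw} do, and runs the fixed-parameter algorithm for parity games of
Calude et al.\ \cite{calude} on the ordered quotient. Ordered quotients of
parity games were used in a similar way by Dawar and Gr\"{a}del \cite{dg}.
However, the standard definition of the order is a $2k$-ary inflationary
induction, and the method of Gurevich and Shelah \cite{gs} needs arity about
$4k$ just to make it positive. Our main new tool is an inflationary induction
of arity $k+1$ that refines the $k$-tuples to a stable partition without ever
comparing two arbitrary $k$-tuples. If the partition has $N$ classes, the
induction runs for at least $N^{1+1/k}$ stages, and we use the stages as a
clock. The other ingredients of the upper bound are known. Stages are named by
tuples as in \cite{mos,gs}. Parity games are reduced to safety games as in
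\cite{bjw}, by means of the progress measures of Jurdzi\'{n}ski \cite{jur} and
the succinct trees of Jurdzi\'{n}ski and Lazi\'{c} \cite{jl}, now called
universal trees \cite{czer}. Universal trees and graphs were applied to the
evaluation of nested fixed points in \cite{anp,hs}.

Section 2 contains the definitions and the facts about games that we quote. In
Section 3 we construct the clock and prove the upper bound. Section 4 proves
the lower bounds, and Section 5 concludes.

\section{Preliminaries}

A vocabulary $\tau$ consists of finitely many relation and constant symbols.
All structures are finite and nonempty, and equivalence of formulas always
means equivalence on all finite structures. The domain of $\A$ is $A$. We write
$\bar a|_j$ for the first $j$ entries of a tuple $\bar a$, and
$U|_j=\{\bar a|_j\mid\bar a\in U\}$ for a set $U$ of tuples. A $\tau$-literal
is an atomic $\tau$-formula, possibly an equality, or its negation. We write
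$\A\equiv_q\B$ if $\A$ and $\B$ satisfy the same first-order sentences of
quantifier rank at most $q$. For background see \cite{ef}.

\begin{definition}
An SO-HORN$^{r}$ formula over $\tau$ has the form
\[
\exists R_1\cdots\exists R_n\forall\bar z\,(C_1\wedge\cdots\wedge C_l),
\]
where each clause $C_i$ is an implication
$\alpha_1\wedge\cdots\wedge\alpha_s\rightarrow H$ such that
\begin{description}
\item[1)] each $\alpha_j$ is an atom $R_u\bar t$, a formula
$\forall\bar y\,R_u\bar y\bar t$, or a $\tau$-literal,
\item[2)] $H$ is an atom $R_u\bar t$ or $\bot$.
\end{description}
If arbitrary first-order $\tau$-formulas are allowed in place of
$\tau$-literals, we obtain SO-HORN$^{*r}$. The \emph{arity} of the formula is
the largest arity of $R_1,\dots,R_n$.
\end{definition}

These are the existential fragments of the logics of \cite{fz}. Universal
second-order quantifiers are eliminated there, and we do not use them.

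A DATALOG$^{r}$ program is a finite set of SO-HORN$^{r}$ clauses with
$H\neq\bot$, written as rules $H\leftarrow\alpha_1,\dots,\alpha_s$. The symbols
$R_u$ are called intensional. On a structure the program computes the least
interpretation of these symbols that is closed under the rules. All variables
range over the whole domain. We let a universal quantifier in a body bind any
argument of an atom, since an auxiliary symbol of the same arity can permute
the arguments. Bodies are monotone in the $R_u$. Hence an SO-HORN$^{*r}$
formula is true iff its first-order part holds in the least interpretation
closed under its clauses with $H\neq\bot$.

A program is \emph{$m$-small} if its intensional symbols have arity at most
$2m$ and each rule has at most $3m$ variables.

\begin{definition}\label{def:lfpk}
$\LFP^{k}$ is the set of FO(LFP) formulas whose first-order variables are among
$x_1,\dots,x_k$ and whose operators are \emph{parameter-free}: in each
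subformula $[\LFP_{\bar y,X}\,\theta]\bar t$, all free first-order variables of
$\theta$ occur in $\bar y$. The logic $\LFP^{k}_{+}$ also allows parameter-free
inflationary fixed points $[\IFP_{\bar y,X}\,\theta]\bar t$, provided that
\begin{description}
\item[1)] no relation variable other than $X$ is free in $\theta$,
\item[2)] $X$ is not free in any fixed-point subformula of $\theta$.
\end{description}
\end{definition}

Least fixed points may be nested and negated without further restriction, so
$\LFP^k$ contains formulas of every alternation depth; compare \cite{vardi95}.
Parameters can be moved into the arguments of the relation variables \cite{ef},
so every FO(LFP) formula is equivalent to an $\LFP^{k}$ formula for some $k$.
We assume $k\geq2$ throughout. Formulas that we translate have no free relation
variables.

A \emph{substitution} is a $k$-tuple $\sigma$ whose entries are variables among
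$x_1,\dots,x_k$ or constants of $\tau$. It induces a map
$\sigma:A^k\rightarrow A^k$. There are finitely many substitutions.

A \emph{parity game} is a finite directed graph without dead ends in which each
vertex $v$ belongs to one of the players Even and Odd and has a priority
$p(v)\in\{1,\dots,2h\}$. The owner of the current vertex chooses the next one.
Even wins a play if the largest priority seen infinitely often is even. An
equivalence relation $\approx$ on the vertices is a \emph{bisimulation} if it
respects owners and priorities and, whenever $u\approx v$, every successor of
$u$ is equivalent to a successor of $v$. In that case Even wins from $v$ iff
she wins the quotient game from the class of $v$. We quote two standard facts.
Tuples of numbers are compared lexicographically.

\begin{proposition}[\cite{jur}; see also Section 3 of \cite{jl}]
\label{pro:measure}
Let $W$ be the set of vertices from which Even wins a parity game. There is a
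map $\mu=(\mu_h,\dots,\mu_1):W\rightarrow\mathbb{N}^h$ with the following
property, where $\mu^{i}=(\mu_h,\dots,\mu_i)$. If $v\in W$ belongs to Even (to
Odd), then some (every) successor $v'$ of $v$ lies in $W$ and satisfies
\[
\mu^{i}(v)>\mu^{i}(v')\ \text{ if }p(v)=2i-1,\qquad
\mu^{i+1}(v)\geq\mu^{i+1}(v')\ \text{ if }p(v)=2i .
\]
\end{proposition}

Let $\phi\in\LFP^k$. Using greatest fixed points, write $\phi$ in negation
normal form, with each relation variable bound only once. The game
$\mathcal{G}(\A,\phi)$ has the vertices $(\psi,\bar a)$, where $\bar a\in A^k$
and $\psi$ is a subformula of $\phi$ or one of $\top,\bot$. The moves are as
follows.
\begin{itemize}
\item At a disjunction Even, and at a conjunction Odd, chooses one of the two
parts.
\item At $\exists x_i\psi'$ Even, and at $\forall x_i\psi'$ Odd, chooses a new
$i$-th entry of $\bar a$ and moves to $\psi'$.
\item Suppose $X$ is bound by an operator with variables $\bar y$ and body
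$\theta$. From the fixed-point formula with arguments $\bar t$, and from an
atom $X\bar t$, the play moves to $(\theta,\sigma(\bar a))$. Here $\sigma$
puts $\bar t$ in the places of $\bar y$ and keeps the other entries.
\item From a $\tau$-literal the play moves to $(\top,\bar a)$ or
$(\bot,\bar a)$ according to its truth value, and then stays there.
\end{itemize}
The vertices in the last two items belong to Even. Priorities depend only on
$\psi$. The atoms $X\bar t$ receive a priority that is odd for a least and even
for a greatest fixed point, and that exceeds the priorities of all variables
bound inside the body of $X$. The formula $\top$ has priority $2$, and all
remaining formulas have priority $1$.

\begin{proposition}[see Chapter 3 of \cite{book}]\label{pro:game}
$\A\models\phi[\bar a]$ iff Even wins $\mathcal{G}(\A,\phi)$ from
$(\phi,\bar a)$.
\end{proposition}

\section{Expressive power of Horn logic of bounded arity}

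We first show that a DATALOG$^{r}$ program can use the stages of an
inflationary induction as a clock. We then construct an induction of small
arity with many stages, and use its clock to solve $\mathcal{G}(\A,\phi)$. All
constructions in this section are effective.

\begin{definition}
A first-order formula has \emph{width} $m$ if each of its subformulas has at
most $m$ free variables. An \emph{inflationary system} $\Theta$ of width $m$
consists of relation variables $X_1,\dots,X_n$ of arities between $1$ and $m$
and of first-order formulas $\theta_i(\bar x)$ of width $m$ over
$\tau\cup\{X_1,\dots,X_n\}$, where the length of $\bar x$ is the arity of
$X_i$. Its stages on $\A$ are
\[
X_i^0=\emptyset,\qquad
X_i^{t+1}=X_i^t\cup\{\bar a\mid(\A,\bar X^t)\models\theta_i[\bar a]\}.
\]
The \emph{length} of $\Theta$ on $\A$ is the least $T$ with
$\bar X^{T+1}=\bar X^T$.
\end{definition}

Let $T$ be this length. The \emph{names} of the time $0$ are the pairs $(0,a)$
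with $a\in A$. The names of a time $t\in\{1,\dots,T\}$ are the pairs
$(i,\bar a)$ with $\bar a\in X_i^t\setminus X_i^{t-1}$. Every time has a name,
and different times have no name in common. We call the first component of a
name its tag.

We shall write rules with time variables $s,t,\dots$\,. Such a rule stands for
finitely many ordinary rules, one for each assignment of tags to its time
variables. A variable with tag $i$ is replaced by a tuple of new variables, as
many as the arity of $X_i$ (one if $i=0$), and each intensional symbol is
indexed by the tags of its time arguments. A symbol \emph{represents} a
relation between times and elements if it holds exactly of the tuples obtained
from members of that relation by replacing each time by any of its names.

\begin{lemma}\label{lem:clock}
For every inflationary system $\Theta$ of width $m$ there is an $m$-small
program in which symbols $\pr{Time}$, $\pr{Zero}$, $\pr{Last}$, $\pr{Succ}$
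represent $\{0,\dots,T\}$, $\{0\}$, $\{T\}$ and the successor relation on
$\{0,\dots,T\}$. The program also computes each $X_i^T$ and its complement.
\end{lemma}

\begin{proof}
Put the following formulas in negation normal form:
\[
\beta_i=X_i\bar x\vee\theta_i,\quad
\gamma_i=\neg X_i\bar x\wedge\neg\theta_i,\quad
\nu_i=\neg X_i\bar x\wedge\theta_i,\quad
\varepsilon=\bigwedge_i\forall\bar x\,(X_i\bar x\vee\neg\theta_i).
\]
They have width $m$. For each of their subformulas $\psi$, with free variables
$\bar z$, take a symbol $V_\psi(t,\bar z)$. It is intended to represent
$(\A,\bar X^t)\models\psi[\bar z]$. The symbols $\pr{In}_i(t,\bar x)$ and
$\pr{Out}_i(t,\bar x)$ are intended to represent $\bar x\in X_i^t$ and
$\bar x\notin X_i^t$. The first group of rules evaluates formulas at a fixed
time. We suppress the element arguments of the $V_\psi$, and $\alpha$ is a
$\tau$-literal.
\[
\begin{array}{l@{\qquad}l}
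V_\alpha(t)\leftarrow\pr{Time}(t),\alpha &
V_{\psi\wedge\chi}(t)\leftarrow V_\psi(t),V_\chi(t)\\
V_{X_i\bar u}(t)\leftarrow\pr{In}_i(t,\bar u) &
V_{\neg X_i\bar u}(t)\leftarrow\pr{Out}_i(t,\bar u)\\
V_{\psi\vee\chi}(t)\leftarrow V_\psi(t) &
V_{\psi\vee\chi}(t)\leftarrow V_\chi(t)\\
V_{\exists y\psi}(t)\leftarrow V_\psi(t) &
V_{\forall y\psi}(t)\leftarrow\forall y\,V_\psi(t)
\end{array}
\]
The second group advances the time.
\[
\begin{array}{l@{\qquad}l}
\pr{Zero}((0,x))\leftarrow x=x &
\pr{Succ}(s,(i,\bar x))\leftarrow V_{\nu_i}(s,\bar x)\\
\pr{Time}(t)\leftarrow\pr{Zero}(t) &
\pr{Time}(t)\leftarrow\pr{Succ}(s,t)\\
\pr{Out}_i(t,\bar x)\leftarrow\pr{Zero}(t) &
\pr{Out}_i(t,\bar x)\leftarrow\pr{Succ}(s,t),V_{\gamma_i}(s,\bar x)\\
\pr{Last}(t)\leftarrow V_\varepsilon(t) &
\pr{In}_i(t,\bar x)\leftarrow\pr{Succ}(s,t),V_{\beta_i}(s,\bar x)
\end{array}
\]
The intended interpretation is closed under all rules, so only intended facts
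are derived.

For the converse, suppose that the intended facts for $\pr{Time}$, $\pr{In}_i$
and $\pr{Out}_i$ are derived for all names of a time $t$. This is true for
$t=0$. By induction on $\psi$, the first group derives the intended facts for
every $V_\psi$ and all names of $t$. If $t<T$, the second group then derives
$\pr{Succ}$ between all names of $t$ and all names of $t+1$, and hence our
assumption for $t+1$. If $t=T$, it derives $\pr{Last}$.

Finally, the bodies $\pr{Last}(t),\pr{In}_i(t,\bar x)$ and
$\pr{Last}(t),\pr{Out}_i(t,\bar x)$ define $X_i^T$ and its complement. A time
variable stands for at most $m$ ordinary variables, so the program is
$m$-small. \qed
\end{proof}

\begin{definition}
A \emph{timed program} is a DATALOG$^{r}$ program with two sorts, elements and
times, such that
\begin{description}
\item[1)] time variables occur only in intensional atoms and in unnegated body
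atoms $\pr{Zero}(t)$, $\pr{Last}(t)$, $\pr{Succ}(s,t)$,
\item[2)] universal quantifiers in bodies bind only element variables,
\item[3)] no time variable occurs twice in a head.
\end{description}
It is evaluated on a structure together with a set of times $\{0,\dots,T\}$. It
is \emph{$m$-small} if the bounds $2m$ and $3m$ hold when each time argument
and each time variable is counted $m$ times.
\end{definition}

\begin{lemma}\label{lem:timed}
Let $\Theta$ be an inflationary system of width $m$, let $\Pi$ be an $m$-small
timed program, and let $R$ be an intensional symbol of $\Pi$ without time
arguments. There is an $m$-small ordinary program that computes, on every $\A$,
the value that $\Pi$ gives to $R$ when $T$ is the length of $\Theta$ on $\A$.
\end{lemma}

\begin{proof}
In each rule of $\Pi$, add $\pr{Time}(t)$ to the body for every time variable
$t$ of the rule. Expand the rules over tags and join them to the program of
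Lemma~\ref{lem:clock}. That program does not use the symbols of $\Pi$, so we
may regard its relations as already computed.

Each stage of the expanded rules represents the corresponding stage of $\Pi$,
by induction on the stage. Indeed, an application of an expanded rule gives an
application of the original rule when names are replaced by their times.
Conversely, take an application of an original rule and any names for the times
in its head. By condition 3) these names can be assigned to the time variables
of the head. Assign arbitrary names of the appropriate times to the other time
variables. The expanded body then holds by the induction hypothesis. \qed
\end{proof}

Our induction will maintain a partition of $A^k$. As an equivalence relation
this partition would have arity $2k$. We give it a shape that allows us to work
with relations of arity $k+1$.

\begin{definition}
A \emph{tower} on $A$ consists of partitions $\mathcal{P}_j$ of $A^j$ for
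$0\leq j\leq k$, whose classes are called \emph{cells}, such that
\begin{description}
\item[1)] for $j\geq1$ and $D\in\mathcal{P}_j$, the set $D|_{j-1}$ is a cell;
we call $D$ a \emph{child} of this cell,
\item[2)] the children of each cell are linearly ordered.
\end{description}
The cells of $\mathcal{P}_k$ are the \emph{leaves}. For $1\leq j\leq k$, the
relation $O_j(\bar z,y,y')$ holds if $\bar z\in A^{j-1}$ and the cell of
$\bar zy$ precedes the cell of $\bar zy'$.
\end{definition}

The children of a cell $E$ partition $E\times A$. Two tuples $\bar zy$ and
$\bar zy'$ lie in different cells iff $O_j(\bar z,y,y')$ or $O_j(\bar z,y',y)$.
We shall often use the following consequence of 1):
\begin{equation}\label{eq:onto}
\text{if $\bar z\in E$ and $D$ is a child of $E$, then $\bar zy\in D$ for some
$y$.}
\end{equation}
The trivial tower has one cell on each level, and all its relations $O_j$ are
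empty.

\begin{lemma}\label{lem:tower}
The following operations on towers are definable by first-order formulas of
width $k+1$ from $O_1,\dots,O_k$ and the given sets.
\begin{description}
\item[(i)] Given a nonempty union $U$ of leaves, select a leaf
$\mathrm{first}(U)\subseteq U$.
\item[(ii)] Given a leaf $C$ and a set $\emptyset\neq S\subsetneq C$, pass to a
tower $\mathrm{split}(C,S)$ whose partitions refine the old ones. In this step
one relation $O_j$ gains at least one tuple and loses none, and the others do
not change.
\end{description}
\end{lemma}

\begin{proof}
(i) Each $U|_j$ is a union of cells and is defined from $U$ by existential
quantification. Let $F_0=A^0$ and
\[
F_j(\bar zy):=F_{j-1}(\bar z)\wedge U|_j(\bar zy)\wedge
\neg\exists y'\,\bigl(U|_j(\bar zy')\wedge O_j(\bar z,y',y)\bigr).
\]
By \eqref{eq:onto} and induction, $F_j$ is the first child of $F_{j-1}$ that is
contained in $U|_j$. Put $\mathrm{first}(U)=F_k$.

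(ii) Start with $H_k=S$. Suppose $\emptyset\neq H_j\subsetneq C|_j$. If both
$H_j$ and $C|_j\setminus H_j$ project onto $C|_{j-1}$, stop. Otherwise let
$H_{j-1}$ be the first of these two projections that differs from $C|_{j-1}$.
It is again a nonempty proper subset. Since $A^0$ has only one element, we stop
at some $j\geq1$.

Replace the cell $C|_j$, and every cell descending from it, by two parts: a
cell $G$ is replaced by $G^0=\{\bar a\in G\mid\bar a|_j\in H_j\}$ and
$G^1=G\setminus G^0$. Both parts are nonempty, since $G$ projects onto $C|_j$.
The two parts of $C|_j$ project onto $C|_{j-1}$, and we put them, in this
order, at the former place of $C|_j$. If $D$ was a child of a divided cell $G$,
then $D^e$ projects onto $G^e$, and we order the children of $G^e$ as those of
$G$ were ordered. This gives a tower. The only change in $O_1,\dots,O_k$ is
that $O_j$ gains the tuples $(\bar z,y,y')$ with $\bar zy\in H_j$ and
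$\bar zy'\in C|_j\setminus H_j$, and there is such a tuple. The finitely many
case distinctions are expressed by sentences, and no subformula needs more than
$k+1$ free variables. \qed
\end{proof}

We do not claim that $S$ is a union of leaves after one split. It will be
enough that every split adds a tuple.

\begin{definition}
Let $\Delta$ be a finite set of atomic $\tau$-formulas in $x_1,\dots,x_k$. An
equivalence relation $\sim$ on $A^k$ is \emph{$\Delta$-stable} if
$\bar a\sim\bar b$ implies that
\begin{description}
\item[1)] $\bar a$ and $\bar b$ satisfy the same formulas of $\Delta$,
\item[2)] $\sigma(\bar a)\sim\sigma(\bar b)$ for every substitution $\sigma$,
\item[3)] for all $i\leq k$ and $a\in A$ there is $b\in A$ with
$\bar a[i:=a]\sim\bar b[i:=b]$.
\end{description}
\end{definition}

The next proposition is the central step of the proof.

\begin{proposition}\label{pro:long}
For every $\Delta$ and every integer $c\geq1$ there is an inflationary system
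$\Theta$ of width $k+1$ with the following property. On every structure $\A$
there is a $\Delta$-stable equivalence relation whose number $N$ of classes
satisfies
\[
T\geq c\,N^{1+1/k},
\]
where $T$ is the length of $\Theta$ on $\A$.
\end{proposition}

\begin{proof}
Let $\sigma_1,\dots,\sigma_n$ be a list of all substitutions, followed by $8c$
additional copies of the identity. A \emph{task} is a pair $(e,j)$ with
$1\leq e\leq n$ and $1\leq j\leq k$. Tasks are ordered lexicographically. The
relation variables of $\Theta$ are $O_1,\dots,O_k$, a $k$-ary variable
$Y_\alpha$ for each $\alpha\in\Delta$, a $(k+1)$-ary variable $Z_{e,j}$ for
each task, and $8c$ unary variables called flags.

The variable $Y_\alpha$ records the leaves already checked for $\alpha$. The
task $(e,j)$ locates the cell of $\sigma_e(\bar a)|_j$ among the children of
the cell of $\sigma_e(\bar a)|_{j-1}$, and $Z_{e,j}$ records the candidates
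already excluded. We maintain three invariants.
\begin{description}
\item[(I1)] $O_1,\dots,O_k$ are the relations of a tower.
\item[(I2)] $Y_\alpha$ is a union of leaves, on each of which $\alpha$ has a
constant truth value.
\item[(I3)] For every task $(e,j)$ and leaf $C$ there is a union $W$ of cells
of $\mathcal{P}_j$ such that, for all $\bar a\in C$ and $y\in A$,
\[
\sigma_e(\bar a)|_j\in W,\qquad\text{and}\qquad
\neg Z_{e,j}(\bar a,y)\ \text{ iff }\ (\sigma_e(\bar a)|_{j-1},y)\in W .
\]
\end{description}
They hold at stage $0$, with the trivial tower and $W=A^j$. They are preserved
by any split, since a union of cells remains a union of cells and a new leaf
can use the set $W$ of the old leaf containing it.

Call $\bar a\in A^k$ \emph{open} for $(e,j)$ if there is $y$ with
$\neg Z_{e,j}(\bar a,y)$ such that $(\sigma_e(\bar a)|_{j-1},y)$ and
$\sigma_e(\bar a)|_j$ lie in different cells.

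Suppose that, for a leaf $C$, the set $\sigma_e(C)|_{j-1}$ is contained in a
single cell $E$. In (I3) we may then replace $W$ by $W\cap(E\times A)$, which
is a nonempty union of children of $E$. We call it the \emph{window} of $C$. By
\eqref{eq:onto}, a tuple $\bar a\in C$ is open for $(e,j)$ iff the window
contains at least two children. So either all tuples of $C$ are open, or none
is and $\sigma_e(C)|_j$ is contained in a single cell. Induction on $j$ gives
the following statement.
\begin{description}
\item[($*$)] If no tuple is open for any of $(e,1),\dots,(e,j)$, then for every
leaf $C$ the set $\sigma_e(C)|_j$ is contained in a single cell. This includes
the trivial case $j=0$.
\end{description}

\emph{One stage of $\Theta$.} The first applicable action among the following
is performed. If none applies, nothing is added.
\begin{description}
\item[(a)] If some flag is empty, add all elements to the first empty flag.
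\item[(b)] If $Y_\alpha\neq A^k$ for some $\alpha$, take the first such
$\alpha$ in a fixed order. Let $C=\mathrm{first}(A^k\setminus Y_\alpha)$, and
let $S$ be the set of tuples of $C$ that satisfy $\alpha$. If $S=\emptyset$ or
$S=C$, add $C$ to $Y_\alpha$. Otherwise perform $\mathrm{split}(C,S)$.
\item[(c)] If some task has an open tuple, let $(e,j)$ be the first such task
and $U$ its set of open tuples. By ($*$) for $j-1$ and the paragraph before it,
$U$ is a union of leaves. Let $C=\mathrm{first}(U)$, let $W$ be its window, let
$D$ be the first child in $W$, and put
$S=\{\bar a\in C\mid\sigma_e(\bar a)|_j\in D\}$.
\begin{itemize}
\item If $S=\emptyset$, add to $Z_{e,j}$ all $(\bar a,y)$ with $\bar a\in C$
and $(\sigma_e(\bar a)|_{j-1},y)\in D$.
\item If $S=C$, add to $Z_{e,j}$ all $(\bar a,y)$ with $\bar a\in C$ and
$(\sigma_e(\bar a)|_{j-1},y)\notin D$.
\item Otherwise perform $\mathrm{split}(C,S)$.
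\end{itemize}
\end{description}
In the first two cases of (c), invariant (I3) for $C$ continues to hold with
$W\setminus D$ and with $D$, respectively, and the other leaves are not
affected. In both cases a new tuple is added, by \eqref{eq:onto} and because
$W$ contains at least two children. Thus every action preserves the invariants
and adds a tuple. Consequently $T$ is the number of actions performed, and no
action applies at stage $T$.

\emph{The width.} Replacing an atom by a formula that defines it, with bound
variables renamed, preserves the width bound. So does a case distinction by
sentences of that width. It therefore suffices to consider the sets used above
one at a time. The set of open tuples is defined from $Z_{e,j}$ and $O_j$ with
the variables $\bar x,y$. The operations $\mathrm{first}$ and $\mathrm{split}$
are covered by Lemma~\ref{lem:tower}. It remains to treat $D$, which is only
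used on tuples $\bar zy$ with $\bar z\in\sigma_e(C)|_{j-1}$. By (I3), for such
$\bar z$ we have $\bar zy\in W$ iff
\begin{equation}\label{eq:image}
\text{there is }\bar x\in C\text{ with }\sigma_e(\bar x)|_{j-1}=\bar z
\text{ and }\neg Z_{e,j}(\bar x,y).
\end{equation}
To express \eqref{eq:image}, start from
$C(\bar x)\wedge\neg Z_{e,j}(\bar x,y)$. Replace each $x_i$ that occurs among
the first $j-1$ entries of $\sigma_e$ by $z_l$, where $l$ is the place of its
first occurrence. Quantify the remaining $x_i$ existentially. Outside these
quantifiers, add the equalities on $\bar z$ required by repeated variables and
by constants in $\sigma_e$. The resulting formula $\omega(\bar z,y)$ has width
$k+1$. By \eqref{eq:onto}, on the tuples in question $D$ is defined by
\[
\omega(\bar z,y)\wedge\neg\exists y'\,
\bigl(\omega(\bar z,y')\wedge O_j(\bar z,y',y)\bigr),
\]
which also has width $k+1$. The set $S$ and the tuples added to $Z_{e,j}$ are
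defined from $C$ and $D$ with the variables $\bar x,y$. Hence $\Theta$ has
width $k+1$.

\emph{Stability.} Let $\sim$ be the equivalence relation whose classes are the
leaves at stage $T$. Since (b) does not apply, (I2) gives condition 1). Since
(c) does not apply, ($*$) with $j=k$ gives condition 2). If $\bar a\sim\bar b$,
then $\bar a|_{k-1}$ and $\bar b|_{k-1}$ lie in the same cell, so
\eqref{eq:onto} gives condition 3) for $i=k$. For another $i$, exchange the
entries $i$ and $k$, use the case just proved, and exchange them again. Both
exchanges preserve $\sim$ by condition 2).

\emph{The length.} Action (a) is performed $8c$ times. Consider the first stage
at which (a) and (b) do not apply and no task before the additional copies of
the identity has an open tuple. At this stage the relations $Z_{e,j}$ of these
copies are still empty. A task of the identity never causes a split, because
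$C|_j$ is a cell and so $S$ is $\emptyset$ or $C$. It follows that from now on
only tasks of the additional copies are performed, and the tower is the final
one.

For a leaf $C$, let $i_j(C)$ be the number of children of $C|_{j-1}$ that
precede $C|_j$. For each additional copy $e$, the task $(e,j)$ removes these
children from the window of $C$ one at a time. Each action treats a single
leaf. Therefore
\[
T\geq8c\Bigl(1+\sum_C\sum_{j=1}^k i_j(C)\Bigr).
\]
If $N=1$ we are done. Otherwise let $b=\lfloor(N/2)^{1/k}\rfloor$, so that
$b\geq N^{1/k}/4$. Different leaves have different vectors
$(i_1(C),\dots,i_k(C))$, and at most $b^k\leq N/2$ of these vectors have all
entries below $b$. Hence the double sum is at least $bN/2\geq N^{1+1/k}/8$.
\qed
\end{proof}

The spare factor $N^{1/k}$ makes the clock long enough to carry a universal
tree of any fixed height. We present such trees as words.

\begin{definition}
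Let $w=w_1\cdots w_T$ be a word over $\{0,\dots,h\}$. A word $a_1\cdots a_l$
over $\{1,\dots,h\}$ \emph{embeds} in $w$ if there are
$0\leq s_0<\cdots<s_l\leq T$ such that
\[
a_j=\max\{w_t\mid s_{j-1}<t\leq s_j\}\qquad(1\leq j\leq l).
\]
The word $w$ is \emph{$n$-universal} if every word over $\{1,\dots,h\}$ of
length less than $n$ embeds in $w$.
\end{definition}

A word stays $n$-universal when letters $0$ are inserted and when a prefix or a
suffix is added. The recursion in the next proof is the succinct tree coding of
\cite{jl}, written for words.

\begin{lemma}\label{lem:word}
For every $h\geq1$ there are a constant $c_0$, an infinite word $w_1w_2\cdots$
over $\{0,\dots,h\}$ and a timed program, $m$-small for every $m$, such that
\begin{description}
\item[(i)] $w_1\cdots w_T$ is $2^\ell$-universal whenever
$T\geq c_02^\ell(\ell+1)^h$,
\item[(ii)] the program derives $\pr{Let}_a(t)$ iff $1\leq t\leq T$ and
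$w_t=a$.
\end{description}
\end{lemma}

\begin{proof}
Let $U(\ell,i)$ be the empty word if $\ell=0$ or $i=0$, and otherwise let
\[
U(\ell,i)=U(\ell-1,i)\;i\;U(\ell,i-1)\;i\;U(\ell-1,i).
\]
We show by induction on $\ell+i$ that every word $a_1\cdots a_l$ over
$\{1,\dots,i\}$ with $l<2^\ell$ embeds in $U(\ell,i)$. If $\ell=0$ or $i=0$,
the word is empty. Otherwise choose a maximal interval
$[u,v]\subseteq[0,l]$ that contains $\lfloor l/2\rfloor$ and is such that
$a_{u+1}\cdots a_v$ avoids the letter $i$. This factor embeds in $U(\ell,i-1)$.
If $u>0$, then $a_u=i$, and $a_1\cdots a_{u-1}$ has length less than
$2^{\ell-1}$, so it embeds in the left copy of $U(\ell-1,i)$. If $v<l$, then
$a_{v+1}=i$, and $a_{v+2}\cdots a_l$ embeds in the right copy for the same
reason. The two displayed letters $i$ join these embeddings.

The number $f(\ell,i)=|U(\ell,i)|+1$ satisfies
$f(\ell,i)=2f(\ell-1,i)+f(\ell,i-1)$. Since
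$\ell^i+(\ell+1)^{i-1}\leq(\ell+1)^i$, induction gives
$f(\ell,i)\leq2^\ell(\ell+1)^i$.

Consider a deterministic machine with a finite control and two initially empty
stacks. In one step it reads the two top symbols, changes its state, pushes,
pops or does nothing on each stack, and emits a letter from $\{0,\dots,h\}$.
Such a machine can print $U(0,h),U(1,h),\dots$ in turn, emitting $0$ in steps in
which it has nothing to print. One stack holds the current value of $\ell$ in
unary. The other holds, for each pending recursive call, its value of $i$ and
its return point. Printing $U(\ell,h)$ takes at most $2f(\ell,h)$ calls, and
each call needs a bounded number of steps apart from its subcalls. Let $w_t$ be
the letter emitted in step $t$. Summing over $0,\dots,\ell$ gives (i).

For (ii) we simulate the machine. Let $\pr{Cell}_{i,b}(t,p)$ mean that at time
$t$ the symbol at depth $p$ of stack $i$ is $b$. The top has depth $0$, and all
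places below the bottom hold a blank $\square$. For the initial state $q_0$ we
take the rules
\[
\pr{State}_{q_0}(t)\leftarrow\pr{Zero}(t),\qquad
\pr{Cell}_{i,\square}(t,p)\leftarrow\pr{Zero}(t).
\]
For a transition $d$ that applies in state $q$ with top symbols $b_1,b_2$,
enters state $q'$ and emits $a$, we take
\[
\begin{array}{l}
\pr{Do}_d(s)\leftarrow\pr{State}_q(s),\pr{Zero}(p),
\pr{Cell}_{1,b_1}(s,p),\pr{Cell}_{2,b_2}(s,p),\\
\pr{State}_{q'}(t)\leftarrow\pr{Do}_d(s),\pr{Succ}(s,t),\qquad
\pr{Let}_a(t)\leftarrow\pr{Do}_d(s),\pr{Succ}(s,t).
\end{array}
\]
According to the action of $d$ on stack $i$ we add, for all symbols $b$,
\[
\begin{array}{l@{\quad}l}
\text{push }b': & \pr{New}_{i,b'}(s,p)\leftarrow\pr{Do}_d(s),\pr{Zero}(p),\\
 & \pr{New}_{i,b}(s,p')\leftarrow
   \pr{Do}_d(s),\pr{Cell}_{i,b}(s,p),\pr{Succ}(p,p'),\\
\text{pop:} & \pr{New}_{i,\square}(s,p)\leftarrow\pr{Do}_d(s),\pr{Last}(p),\\
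 & \pr{New}_{i,b}(s,p)\leftarrow
   \pr{Do}_d(s),\pr{Cell}_{i,b}(s,p'),\pr{Succ}(p,p'),\\
\text{nothing:} & \pr{New}_{i,b}(s,p)\leftarrow
   \pr{Do}_d(s),\pr{Cell}_{i,b}(s,p).
\end{array}
\]
The last rules are
$\pr{Cell}_{i,b}(t,p)\leftarrow\pr{New}_{i,b}(s,p),\pr{Succ}(s,t)$. Up to time
$T$ a stack holds at most $T$ symbols, so the simulation is correct by
induction on the time. There are no element variables, every symbol has at most
two time arguments, and every rule has at most three time variables. \qed
\end{proof}

For a word $w=w_1\cdots w_T$ and $1\leq i\leq h$, define partial maps on
$\{0,\dots,T\}$ by
\[
\delta_{2i}(s)=
\begin{cases}
s & \text{if }s=T\text{ or }w_{s+1}>i,\\
\delta_{2i}(s+1) & \text{otherwise,}
\end{cases}
\]
\[
\delta_{2i-1}(s)=
\begin{cases}
\text{undefined} & \text{if }s=0,\\
s-1 & \text{if }s>0\text{ and }w_s\geq i,\\
\delta_{2i-1}(s-1) & \text{otherwise.}
\end{cases}
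\]
Thus $\delta_{2i}$ moves right as far as it can across letters at most $i$, and
$\delta_{2i-1}$ moves left until it has crossed a letter at least $i$. For a
parity game $\mathcal{G}$, the game $\mathcal{G}\times w$ is played on pairs
$(v,s)$. If $s'=\delta_{p(v)}(s)$ is undefined, the play stops and Odd wins.
Otherwise the owner of $v$ chooses a successor $v'$, and the play continues at
$(v',s')$. Even wins all infinite plays.

\begin{lemma}\label{lem:safety}
Suppose that $\mathcal{G}$ has a bisimulation with at most $n$ classes and that
$w$ is $n$-universal. Then Even wins $\mathcal{G}$ from $v$ iff she wins
$\mathcal{G}\times w$ from $(v,T)$.
\end{lemma}

\begin{proof}
Consider an infinite play of $\mathcal{G}\times w$, and suppose that the
largest priority seen infinitely often is $2i-1$. The number of letters at
least $i$ in $w_1\cdots w_s$ decreases under $\delta_{2i-1}$, and it does not
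increase under $\delta_p$ for $p<2i-1$. This is impossible. So every infinite
play satisfies the parity condition, and a winning strategy of Even in
$\mathcal{G}\times w$ gives one in $\mathcal{G}$.

For the converse, apply Proposition~\ref{pro:measure} to the quotient game and
compose with the quotient map. We obtain a map $\mu$ on the winning set $W$ of
Even in $\mathcal{G}$ that has the property stated there and takes at most $n$
values. Let these be $\xi_0<\cdots<\xi_l$, and let $a_j$ be the largest index
of a coordinate in which $\xi_{j-1}$ and $\xi_j$ differ. Embed $a_1\cdots a_l$
in $w$ by positions $s_0<\cdots<s_l$, and put $s(u)=s_j$ if $\mu(u)=\xi_j$.
Since the $\xi_j$ are sorted lexicographically, the largest index in which two
distinct values $\mu(u),\mu(u')$ differ is the largest letter of $w$ between
$s(u)$ and $s(u')$.

Even keeps the play in pairs $(u,s)$ with $u\in W$ and $s\geq s(u)$. This holds
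at $(v,T)$. At her vertices she chooses a successor as in
Proposition~\ref{pro:measure}, so every move from $u$ to $u'$ stays in $W$ and
satisfies the inequality of that proposition.
\begin{itemize}
\item If $p(u)=2i-1$, then $s(u')<s(u)$ and there is a letter at least $i$
between these positions. Hence $\delta_{2i-1}(s)$ is defined and is at least
$s(u')$.
\item If $p(u)=2i$, then $s(u')\leq s(u)$, or all letters between the two
positions are at most $i$. In both cases $\delta_{2i}(s)\geq s(u')$.
\end{itemize}
So the play never stops. \qed
\end{proof}

\begin{proposition}\label{pro:datalog}
For every $\phi\in\LFP^k_+$, the relation
$\{\bar a\in A^k\mid\A\models\phi[\bar a]\}$ and its complement are computed by
$(k+1)$-small DATALOG$^{r}$ programs.
\end{proposition}

\begin{proof}
First let $\phi\in\LFP^k$. This logic is closed under negation, so it suffices
to compute the complement. Let $\Delta$ be the set of atomic $\tau$-formulas in
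$\phi$. Let $n_\phi$ be the number of formulas that occur in the vertices of
$\mathcal{G}(\A,\phi)$, and let $2h$ bound the priorities. Take $c_0$ and the
word from Lemma~\ref{lem:word}. Since $h$ and $n_\phi$ are fixed, we can compute
an integer $c$ such that
\begin{equation}\label{eq:c}
2c_0\,n_\phi N\,\bigl(\log_2(n_\phi N)+2\bigr)^h\leq c\,N^{1+1/k}
\qquad\text{for all }N\geq1.
\end{equation}
Let $\Theta$ be the system of Proposition~\ref{pro:long} for $\Delta$ and $c$.

Fix $\A$, and let $T$, $\sim$ and $N$ be as in that proposition. Declare
$(\psi,\bar a)$ and $(\psi,\bar b)$ equivalent if $\bar a\sim\bar b$. This is a
bisimulation of $\mathcal{G}(\A,\phi)$: the three conditions of stability cover
the moves from literals, the fixed-point moves and the quantifier moves, and
the other moves keep the tuple. It has $n_\phi N$ classes. By \eqref{eq:c} and
Lemma~\ref{lem:word} with $\ell=\lceil\log_2(n_\phi N)\rceil$, the word
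$w=w_1\cdots w_T$ is $n_\phi N$-universal. By Proposition~\ref{pro:game} and
Lemma~\ref{lem:safety}, $\A\not\models\phi[\bar a]$ iff Odd can force the play
of $\mathcal{G}(\A,\phi)\times w$ from $((\phi,\bar a),T)$ to stop.

We extend the timed program of Lemma~\ref{lem:word} by symbols
$\pr{Lose}_\psi(s,\bar x)$ and $\pr{Next}_\psi(s,\bar x)$. The rules with head
$\pr{Next}_\psi(s,\bar x)$ have the following bodies, where a semicolon
separates two rules.
\[
\begin{array}{l@{\qquad}l}
\psi_1\vee\psi_2: &
\pr{Lose}_{\psi_1}(s,\bar x),\pr{Lose}_{\psi_2}(s,\bar x)\\
\psi_1\wedge\psi_2: &
\pr{Lose}_{\psi_1}(s,\bar x)\ ;\ \pr{Lose}_{\psi_2}(s,\bar x)\\
\exists x_i\psi': & \forall y\,\pr{Lose}_{\psi'}(s,\bar x[i:=y])\\
\forall x_i\psi': & \pr{Lose}_{\psi'}(s,\bar x[i:=y])\\
\text{a move to }(\theta,\sigma(\bar x)): &
\pr{Lose}_\theta(s,\sigma(\bar x))\\
\text{a literal }\alpha: &
\alpha,\pr{Lose}_\top(s,\bar x)\ ;\ \neg\alpha,\pr{Lose}_\bot(s,\bar x)\\
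\top\text{ or }\bot: & \pr{Lose}_\psi(s,\bar x)
\end{array}
\]
So $\pr{Next}_\psi(s,\bar a)$ holds iff Odd can force the move from
$(\psi,\bar a)$ to end in a vertex $(\psi',\bar b)$ with
$\pr{Lose}_{\psi'}(s,\bar b)$. If $\psi$ has priority $2i$, we add
\[
\begin{array}{l@{\qquad}l}
\pr{Lose}_\psi(s,\bar x)\leftarrow\pr{Last}(s),\pr{Next}_\psi(s,\bar x)\\
\pr{Lose}_\psi(s,\bar x)\leftarrow
\pr{Succ}(s,t),\pr{Let}_a(t),\pr{Next}_\psi(s,\bar x) & (a>i)\\
\pr{Lose}_\psi(s,\bar x)\leftarrow
\pr{Succ}(s,t),\pr{Let}_a(t),\pr{Lose}_\psi(t,\bar x) & (a\leq i).
\end{array}
\]
If $\psi$ has priority $2i-1$, we add
\[
\begin{array}{l@{\qquad}l}
\pr{Lose}_\psi(t,\bar x)\leftarrow\pr{Zero}(t)\\
\pr{Lose}_\psi(t,\bar x)\leftarrow
\pr{Succ}(s,t),\pr{Let}_a(t),\pr{Next}_\psi(s,\bar x) & (a\geq i)\\
\pr{Lose}_\psi(t,\bar x)\leftarrow
\pr{Succ}(s,t),\pr{Let}_a(t),\pr{Lose}_\psi(s,\bar x) & (a<i).
\end{array}
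\]
These rules follow the recursive definition of $\delta_p$, where $p$ is the
priority of $\psi$. They derive $\pr{Lose}_\psi(s,\bar a)$ iff $\delta_p(s)$ is
undefined or $\pr{Next}_\psi(\delta_p(s),\bar a)$ is derived. Hence, in the
least interpretation, $\pr{Lose}$ is exactly the set of positions from which
Odd can force the play to stop. The rule
$\pr{Neg}(\bar x)\leftarrow\pr{Last}(s),\pr{Lose}_\phi(s,\bar x)$ therefore
computes the complement of $\phi$. Each new symbol has $k$ element arguments
and at most one time argument. Each new rule has at most two time variables and
$k+1$ element variables. So the timed program is $(k+1)$-small, and
Lemma~\ref{lem:timed} applied with $\Theta$ gives the required program.

Now let $\phi\in\LFP^k_+$. If a relation and its complement are computed by
$(k+1)$-small programs, we may treat it as a new input relation: its positive
and negative literals in any other program can be replaced by the two
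intensional symbols. We use induction on the number of fixed-point operators,
for all vocabularies at once. The case without inflationary operators is
settled. Otherwise take a subformula $[\IFP_{\bar y,X}\,\theta]\bar t$. By
Definition~\ref{def:lfpk}, the maximal fixed-point subformulas of $\theta$ have
no free relation variables. By the induction hypothesis we may treat their
fixed points as input relations. Then $\theta$ becomes a first-order formula of
width $k$, and Lemma~\ref{lem:clock} computes its inflationary fixed point and
the complement. We treat this fixed point as an input relation too, and apply
the induction hypothesis to the formula so obtained from $\phi$. \qed
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $k\geq2$. From every formula of $\LFP^k_+$, and in particular from every
FO(LFP) formula with $k$ variables and parameter-free operators, one can
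compute an SO-HORN$^{r}$ formula that is equivalent to it on all finite
structures, has arity at most $2k+2$, and has at most $3k+3$ first-order
variables in each clause.
\end{theorem}

\begin{proof}
Take a $(k+1)$-small program in which $\pr{Neg}$ computes the complement of
$\phi$, and rename its variables apart from $x_1,\dots,x_k$. Read its rules as
clauses and add the clause $\pr{Neg}(x_1,\dots,x_k)\rightarrow\bot$. Quantify
universally all first-order variables that are not free in $\phi$, and then
quantify the intensional symbols existentially. The resulting formula holds iff
the added clause holds in the least interpretation, that is, iff $\phi$ holds.
\qed
\end{proof}

The nesting of $\phi$ affects only the number of relation variables and
clauses. Taking the union over $k$ recovers the containment of FO(LFP) in
SO-HORN$^{r}$ from \cite{fz}. The standard translation of the modal
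$\mu$-calculus uses two variables and no parameters, which gives the following.

\begin{corollary}
On finite transition systems, every formula of the modal $\mu$-calculus is
equivalent to an SO-HORN$^{r}$ formula of arity at most $6$ with at most $9$
variables in each clause.
\end{corollary}

\section{Lower bounds for the arity of Horn logic}

In this section we show that the factor $2$ in Theorem~\ref{thm:main} cannot be
lowered for $\LFP^k_+$, even if the clauses may contain arbitrary first-order
formulas over the input vocabulary and any number of variables. As in
\cite{grohe}, we use structures in which short tuples carry no information. Put
$d=k-1$. In this section $\bar x=x_1,\dots,x_d$ and $y=x_k$. We write $[U]^j$
for the set of $j$-element subsets of $U$.

\begin{definition}
Let $G=(V,E^G,S^G,F^G)$ be a directed graph with two sets of distinguished
vertices, and let $q\geq k$. A \emph{$q$-cover} of $G$ is given by a finite set
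$B$ and a labelling $\lambda:[B]^d\rightarrow V$ with the following extension
property. For every $U\subseteq B$ with $|U|<q$ and every
$g:[U]^{d-1}\rightarrow V$ there is $b\in B\setminus U$ such that
$\lambda(Z\cup\{b\})=g(Z)$ for all $Z\in[U]^{d-1}$.

The label of a tuple of $d$ distinct elements is the label of its set of
entries. We regard the cover as a structure $\B=(B,E,S,F)$, whose relations
contain only tuples of distinct elements:
\begin{description}
\item[1)] $S\bar a$ iff $\lambda(\bar a)\in S^G$, and $F\bar a$ iff
$\lambda(\bar a)\in F^G$,
\item[2)] $Eb\bar a$ iff
$(\lambda(b,a_1,\dots,a_{d-1}),\lambda(\bar a))\in E^G$.
\end{description}
\end{definition}

Covers exist. If $|B|=n$ and the labels are chosen independently and uniformly
at random, the extension property fails with probability at most
$(n+1)^q|V|^{2^q}(1-|V|^{-2^q})^{n-q}$, which tends to $0$.

In a cover every vertex of $G$ occurs as a label. If $\bar a$ has label $v$ and
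$(u,v)\in E^G$, then there is $b$ with $Eb\bar a$ and
$\lambda(b,a_1,\dots,a_{d-1})=u$. Consequently, for the formula
\[
\theta(X,\bar x)=S\bar x\vee\exists y\,(Ey\bar x\wedge Xyx_1\cdots x_{d-1}),
\]
stage $t$ of the induction consists exactly of the tuples whose label has
distance less than $t$ from $S^G$.

Let $\A$ be a $q$-cover or a disjoint union of two $q$-covers. Call a partial
injection of $A$ \emph{faithful} if its domain has at most $q$ elements, it
keeps each element in its cover, and it preserves the labels of all $d$-element
subsets of its domain that lie within one cover.

\begin{lemma}\label{lem:faithful}
Let $\Phi$ be an SO-HORN$^{*r}$ sentence over $\{E,S,F\}$ with at most $q$
first-order variables, and let $\bar R$ be the least interpretation on $\A$
closed under its clauses with $H\neq\bot$. Then every faithful map is a partial
isomorphism of $(\A,\bar R)$.
\end{lemma}

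\begin{proof}
Faithful maps are partial isomorphisms of $\A$, and they are closed under
restriction and inversion. By the extension property, a faithful map with fewer
than $q$ elements in its domain can be extended to any further element. Hence,
if all faithful maps are partial isomorphisms of an expansion of $\A$, they
preserve all formulas with $q$ variables over this expansion.

We apply this to the stages of $\bar R$. Suppose that the claim holds for one
stage, that a clause derives $R\bar a$ from this stage, and that a faithful map
$f$ is defined on $\bar a$. Restrict $f$ to the entries of $\bar a$, and then
extend it to the values of all variables of the clause. The image of this
assignment satisfies the body and derives $Rf(\bar a)$. The same argument
applies to $f^{-1}$, so the claim holds for the next stage. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\geq2$. Over the vocabulary with a $k$-ary symbol $E$ and $(k-1)$-ary
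symbols $S,F$ the following hold.
\begin{description}
\item[(i)] There is an $\LFP^k_+$ sentence, with a single inflationary
operator, that is not equivalent to any SO-HORN$^{*r}$ sentence of arity less
than $2k-2$.
\item[(ii)] There is an $\LFP^k$ sentence that is not equivalent to any
SO-HORN$^{*r}$ sentence of arity less than $k$.
\end{description}
\end{theorem}

\begin{proof}
(i) Let
\[
\eta=\forall\bar x\,\Bigl(F\bar x\rightarrow
\bigl[\IFP_{\bar x,X}\ \theta(X,\bar x)\wedge
\neg\exists\bar x\,(X\bar x\wedge F\bar x)\bigr]\bar x\Bigr).
\]
Suppose that $\eta$ is equivalent to an SO-HORN$^{*r}$ sentence
$\Phi=\exists\bar R\,\gamma$ of arity at most $2d-1=2k-3$. Choose $q\geq2k$ at
least as large as the number of variables and the quantifier rank of $\gamma$.
For $p\geq1$ let $\B_p$ be a $q$-cover of the path
$0\rightarrow1\rightarrow\cdots\rightarrow p$ with $S^G=\{0\}$ and
$F^G=\{p\}$. Let $\A_{p,p'}$ be the disjoint union of $\B_p$ and $\B_{p'}$,
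called its left and right part. In $\A_{p,p'}$ the induction in $\eta$ advances
in both parts at the same speed and stops when it first reaches $F$. Its fixed
point consists of the tuples with label at most $\min(p,p')$. Hence
$\A_{p,p'}\models\eta$ iff $p=p'$.

Consider a tuple of length at most $2d-1$ in $\A_{p,p'}$, and let $I$ be the
set of places at which it has an entry in the left part. If there are fewer
than $d$ places outside $I$, we say that the tuple has a \emph{left pattern}.
This pattern consists of $I$ and the equalities between the entries outside
$I$. Otherwise $|I|<d$, and the tuple has a \emph{right pattern}, which
consists of $I$ and the equalities between the entries in $I$.

Let $\bar R_p$ be the least interpretation on $\A_{p,p}$, so that
$(\A_{p,p},\bar R_p)\models\gamma$. Two tuples with the same left pattern and
the same left entries are related by a faithful map, because their right
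entries contain no $d$-element set. By Lemma~\ref{lem:faithful}, for each
symbol $R$ and each left pattern, membership in $R$ is therefore given by a
relation on the left entries alone, possibly of arity $0$. Let $\mathcal{L}_p$
be the expansion of $\B_p$ by all these relations. In the same way, let
$\mathcal{M}_p$ be the expansion of $\B_p$ by the relations on right entries
that belong to the right patterns. The vocabularies of these expansions are
finite and do not depend on $p$.

For any $p,p'$, define relations $\bar R_{p,p'}$ on $\A_{p,p'}$ by consulting
$\mathcal{L}_p$ for tuples with a left pattern and $\mathcal{M}_{p'}$ for
tuples with a right pattern. This is a fixed quantifier-free definition in the
disjoint union of $\mathcal{L}_p$ and $\mathcal{M}_{p'}$ with the two parts
marked, and $\bar R_{p,p}=\bar R_p$.

The relation $\equiv_q$ has finitely many classes, so there are $p\neq p'$ with
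$\mathcal{M}_p\equiv_q\mathcal{M}_{p'}$. In the Ehrenfeucht--Fra\"{\i}ss\'{e}
game, play the identity on the left part and a winning strategy for
$\mathcal{M}_p,\mathcal{M}_{p'}$ on the right part. This shows
\[
(\A_{p,p},\bar R_{p,p})\equiv_q(\A_{p,p'},\bar R_{p,p'}).
\]
Hence $\A_{p,p'}\models\Phi$, a contradiction.

(ii) The sentence
\[
\rho=\forall\bar x\,\Bigl(\bigwedge_{i<j\leq d}x_i\neq x_j\rightarrow
[\LFP_{\bar x,X}\,\theta(X,\bar x)]\bar x\Bigr)
\]
holds in a cover of $G$ iff every vertex of $G$ is reachable from $S^G$. We use
the fact behind the Hanf-style proof that connectivity is not in monadic NP
\cite{fsv,ef}. For fixed $l$ and a fixed number of colours, every sufficiently
long coloured directed cycle can be turned, by redirecting two edges, into an
$\equiv_l$-equivalent disjoint union of two cycles.

Suppose that $\rho$ is equivalent to $\Phi=\exists\bar R\,\gamma$ of arity at
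most $d$, and choose $q$ as in (i). Let $G$ be a long directed cycle with
$|S^G|=1$ and $F^G=\emptyset$. Let $\B$ be a $q$-cover of $G$, and let $\bar R$
be the least interpretation on $\B$, so that $(\B,\bar R)\models\gamma$. By
Lemma~\ref{lem:faithful}, membership of a tuple with $d$ distinct entries in a
relation of $\bar R$ depends only on its label. For every other tuple it
depends only on the equalities between its entries. Colour each vertex $v$ of
$G$ by the set of $d$-ary symbols that hold of the tuples with label $v$, and
by whether $v\in S^G$. The number of colours depends only on $\Phi$. So we
obtain a union $G'$ of two cycles, with the same vertices and colours, that is
$\equiv_{2^q}$-equivalent to the coloured graph $G$.

The same set $B$ and labelling $\lambda$ give a $q$-cover $\B'$ of $G'$. We
claim that $(\B,\bar R)\equiv_q(\B',\bar R)$. The duplicator maintains a
partial injection $f$ such that the pairs $(\lambda(Z),\lambda(f(Z)))$, for the
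$d$-element subsets $Z$ of its domain, have been played according to her
winning strategy in the $2^q$-round game on $G,G'$. When the spoiler chooses a
new element, she enters the labels of the new $d$-element sets into that game
one by one. She then uses the extension property to find an element that
realizes all the answers. Altogether at most $2^q$ labels are entered. The map
$f$ preserves $E,S,F$ and $\bar R$, since these relations are determined by
equalities and by the edges and colours on labels. This proves the claim. Thus
$\B'\models\Phi$, although $\B'\not\models\rho$. \qed
\end{proof}

\begin{corollary}
Let $k\geq2$. Let $a_+(k)$ be the least number such that every $\LFP^k_+$
sentence, over any vocabulary, is equivalent on all finite structures to an
existential SO-HORN$^{r}$ sentence of arity at most $a_+(k)$. Define $a(k)$ in
the same way for $\LFP^k$. Then
\[
2k-2\leq a_+(k)\leq2k+2\qquad\text{and}\qquad k\leq a(k)\leq2k+2.
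\]
The same bounds hold with SO-HORN$^{*r}$ in place of SO-HORN$^{r}$.
\end{corollary}

\section{Conclusion}

We have given a quantitative form of the equivalence between FO(LFP) and
SO-HORN$^{r}$ on finite structures. A formula with $k\geq2$ variables and
parameter-free operators can be translated with arity $2k+2$ and with $3k+3$
variables per clause, however its least fixed points are nested and negated.
The proof rests on a refinement procedure of arity $k+1$ whose stages form a
sufficiently long clock. When the inflationary operators of
Definition~\ref{def:lfpk} are allowed, the arity is within $4$ of the optimum
for existential Horn formulas.

Two questions remain open. For $\LFP^k$ itself we have determined the optimal
arity only up to a factor of about $2$. Moreover, our lower bounds do not cover
Horn formulas with universal second-order quantifiers, because the elimination
of these quantifiers in \cite{fz} raises the arity.

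\end{document}
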